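# Global Convergence of EM for Unsupervised Aggregation of Binary Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In crowd-sourcing and medical diagnosis, several workers or tests label each instance, and their error rates must be estimated without ground truth. The standard method is the EM algorithm of Dawid and Skene. Its known guarantees need a specially designed initializer. We ask whether a random start suffices, and study population EM for two classes with an unknown prior and arbitrary, possibly adversarial, confusion matrices. If no worker is a spammer, we show that EM converges from almost every start and identifies which workers are adversarial, up to a global label swap. If in addition the total signal of the crowd exceeds a threshold independent of its size, the limit is the true parameter. The condition on spammers is necessary. The condition on the signal is not needed for three workers, and we leave open whether it is needed in general.

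## 1 Introduction

Labels are often collected from sources whose reliability is unknown. A crowd-sourcing platform does not know which of its workers are careful, and a clinic may have several diagnostic tests but no gold standard. The only evidence about a source is then its pattern of agreement with the other sources.

Dawid and Skene [1] modeled the sources as independent given the hidden label and fitted the model by expectation maximization (EM). With two classes, their model is the general mixture of two Bernoulli product distributions. Its likelihood is not concave. EM could conceivably lose one of the classes, copy the answers of a single worker, or fit a small part of one class. Existing analyses avoid these outcomes by starting EM near the truth. To our knowledge, it has remained open whether randomly started EM finds the true parameters, even with infinite data and a large, accurate crowd.

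Our contributions are as follows:

- For every crowd without spammers, EM converges. From almost every start, it keeps both classes and recovers the sign of every worker, up to a global swap (Theorem 1).
- If the total signal exceeds a threshold independent of the number of workers, the truth and its label swap are the only nontrivial critical points of the likelihood, including on the boundary (Theorem 2).
- For such crowds, EM converges to the truth from almost every start if and only if there is no spammer (Theorem 3).
- For three workers, we remove the condition on the signal (Section 4).

### 1.1 Related Work

Gao and Zhou [2] analyze a projected EM for workers with symmetric errors, using a designed initializer. Zhang et al. [3] treat general confusion matrices using a spectral initializer. Both give finite-sample guarantees, and [3] allows more than two classes. Neither covers a random start.

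The closest work is that of Zhang, Poupart and Trimponias [4]. For mixtures of two Bernoulli products, they exhibit regions where one class is missing that trap gradient descent but are unstable for EM. We exclude the loss of a class for almost every orbit, and we also treat the fixed points at which both classes are present.

Global convergence is known for several mixtures of two Gaussians [5, 6], for univariate Gaussian mixtures with free weights [7], and for Gaussian models with one latent node [8]. It can fail with three Gaussian components [9]. The positive results rely on Gaussian structure that binary answers do not have.

We use the Łojasiewicz argument of Absil et al. [10] and the stable manifold argument of Lee et al. [11]. Lemma 1 rests on a fact familiar in biostatistics: averaging over an independent covariate attenuates a logistic coefficient [12].

## 2 Label Aggregation Problem

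An instance has a hidden label $Y\in\{0,1\}$ with $\mathbb P(Y=1)=\pi^\star$, and $K\ge2$ workers give answers $X\in\{0,1\}^K$. For $v\in[0,1]^K$, let $P_v$ be the product law with mean $v$, and let $\mathbb E_v$ be its expectation. We use the same symbols for its marginals. The law of $X$ is $P_{a^\star}$ given $Y=1$ and $P_{b^\star}$ given $Y=0$. We fix $\epsilon\le1/4$ such that all true parameters lie in $[\epsilon,1-\epsilon]$.

Write $\mathbb E^y=\mathbb E[\,\cdot\mid Y=y]$, $m=\mathbb EX$ and $d^\star=a^\star-b^\star$. Worker $i$ is *adversarial* if $d_i^\star<0$ and a *spammer* if $d_i^\star=0$. The *signal* of the crowd is $\Lambda=\|d^\star\|^2$.

For $\theta=(\pi,a,b)$, let $d=a-b$ and
$$P_\theta=\pi P_a+(1-\pi)P_b,\qquad r=\frac{\pi P_a}{P_\theta},\qquad u=\frac{P_{\theta^\star}}{P_\theta},\qquad \ell(\theta)=\mathbb E\log P_\theta(X).$$
The *swap* of $\theta$ is $(1-\pi,b,a)$. Population EM starts from $\theta_0\in(0,1)^{2K+1}$ and iterates the map $M:\theta\mapsto\theta'$ given by
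$$\pi'=\mathbb Er=\pi\,\mathbb E_au,\qquad a'=\frac{\mathbb E[rX]}{\mathbb Er}=\frac{\mathbb E_a[uX]}{\mathbb E_au},\qquad b'=\frac{\mathbb E[(1-r)X]}{\mathbb E[1-r]}=\frac{\mathbb E_b[uX]}{\mathbb E_bu}.\tag{1}$$
The expressions in $u$ are analytic near every point of the closed cube at which $P_\theta>0$. After one step, $a=m+(1-\pi)d$ and $b=m-\pi d$, so $(\pi,d)$ can serve as coordinates.

### 2.1 Critical Points

We write $f(x,X_{-i})$ for $f(X)$ with the $i$th answer set to $x$.

**Definition 1 (Critical point).** A parameter $\theta\in[0,1]^{2K+1}$ with $0<\pi<1$ and $P_\theta>0$ is *critical* if
$$\mathbb E_a\,u(x,X_{-i})\le1\quad\text{and}\quad\mathbb E_b\,u(x,X_{-i})\le1\qquad\text{for all } i \text{ and } x\in\{0,1\}.\tag{2}$$
It is *nontrivial* if $d$ has at least two nonzero entries.

One EM step multiplies $\pi P_{a_i}(x)$ and $(1-\pi)P_{b_i}(x)$ by the two quantities in (2). For each $i$, these four masses sum to one. Hence critical points are fixed points. Conversely, interior fixed points are critical, and so is every limit of an orbit that has $0<\pi<1$.

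At a critical point, draw $\hat Y\sim\mathrm{Bernoulli}(r(X))$, independently of $Y$ given $X$. Then $\pi=\mathbb E\hat Y$, $a=\mathbb E[X\mid\hat Y=1]$ and $b=\mathbb E[X\mid \hat Y=0]$. Let
$$\gamma_j=\mathbb P(Y=1\mid\hat Y=j),\quad \delta=\gamma_1-\gamma_0,\quad h_y=\mathbb E^yr,\quad e_i=\mathbb E\,\mathrm{Cov}(X_i,r\mid Y).$$
Conditioning on $Y$ gives
$$\pi(1-\pi)\delta=\pi^\star(1-\pi^\star)(h_1-h_0),\tag{3}$$
$$a=b^\star+\gamma_1d^\star+\frac e\pi,\qquad b=b^\star+\gamma_0d^\star-\frac e{1-\pi}.\tag{4}$$

**Lemma 1.** At a nontrivial critical point, $\delta\ne0$ and $\operatorname{sgn}d_i=\operatorname{sgn}(\delta d_i^\star)$ for all $i$.

The proof is in Appendix A.

## 3 EM From a Random Start

### 3.1 Convergence of the Iterates

**Proposition 1.** Suppose there is no spammer. Then every orbit converges, either to a nontrivial critical point or to a point with $a=b=m$. The second outcome occurs only for a Lebesgue-null set of starts.

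The proof is in Appendix B. With Lemma 1, it gives a guarantee at every signal level.

**Theorem 1.** Suppose there is no spammer. From almost every start, EM converges to a critical point with $0<\pi<1$ at which, up to the swap, $\operatorname{sgn}d_i=\operatorname{sgn}d_i^\star$ for all $i$.

### 3.2 Landscape Analysis

Here and in Appendices C and D, $c$ and $C$ denote positive constants that depend only on $\epsilon$ and are bounded above and below by fixed powers of $\epsilon$.

Fix a nontrivial critical point. By Lemma 1, after flipping the answers of some workers and possibly swapping, we may assume $d^\star\ge0$, $d\ge0$ and $\delta>0$. We call such a point *oriented*. At an oriented point, $r$ is nondecreasing, $e\ge0$, $b\le m\le a$, $\gamma_1\ge\pi^\star$ and $h_0\le\pi\le h_1$. By (4), the weights $w_i=\operatorname{logit}a_i-\operatorname{logit}b_i\in[0,\infty]$ satisfy
$$w_i\ge4d_i\ge4\delta d_i^\star.\tag{5}$$
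If the weights are finite, then $r=\sigma(S)$, where $\sigma$ is the logistic function and $S=\operatorname{logit}\pi+\log(P_a/P_b)$ is affine with slope $w$.

We measure how undecided the fitted labels are by
$$\kappa=\frac{\mathbb E[r(1-r)]}{\pi(1-\pi)}.$$
The *reflection* $(X,Y,\hat Y)\mapsto(1-X,1-Y,1-\hat Y)$ preserves orientation, $\epsilon$, $\Lambda$, $\delta$ and $\kappa$.

**Proposition 2.** For every constant $\kappa_0$ there is $C$ such that, if $\Lambda\ge C$, every oriented point has $\kappa\le\kappa_0$.

**Proposition 3.** There are constants $\kappa_0$ and $C$ such that, if $\Lambda\ge C$, every oriented point with $\kappa\le\kappa_0$ equals $\theta^\star$.

The proofs are in Appendices C and D. Together they give the following.

**Theorem 2.** There is an absolute constant $k\ge1$ such that, for every $K$, if $\Lambda\ge\epsilon^{-k}$ then $\theta^\star$ and its swap are the only nontrivial critical points.

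**Theorem 3.** Let $\Lambda\ge\epsilon^{-k}$. Then EM converges to $\theta^\star$ or its swap from almost every start if and only if no worker is a spammer.

*Proof.* Sufficiency follows from Proposition 1 and Theorem 2. Necessity is Proposition 4 below. ∎

**Corollary 1.** Let $\Lambda\ge\epsilon^{-k}$ and suppose there is no spammer. For almost every start, the convergence is eventually geometric. From the same start, with probability tending to one, EM on $n$ independent instances converges to a point within $O_P(n^{-1/2})$ of $\theta^\star$ or its swap.

*Proof.* For distinct workers, the second and third central moments of $P_\theta$ are $\pi(1-\pi)d_id_j$ and $\pi(1-\pi)(1-2\pi)d_id_jd_l$. Since $K\ge3$, these moments and the means determine $\theta$ smoothly near $\theta^\star$. Hence the Fisher information $I_o$ is positive definite.

We have $DM(\theta^\star)=I-I_c^{-1}I_o$, where $I_c\succeq I_o$ is the complete-data information [13]. So $M$ contracts a small ball around $\theta^\star$ in a suitable norm. Up to the swap, the orbit enters this ball in finitely many steps. Both facts persist when $P_{\theta^\star}$ in (1) is replaced by a nearby empirical law, and the fixed point moves by $O_P(n^{-1/2})$. ∎

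**Discussion on the signal condition.** Theorem 3 puts no lower bound on any individual $|d_i^\star|$. It covers $K$ workers whose advantages are a large constant times $K^{-1/2}$. It also covers a fixed group of good workers among arbitrarily many nearly useless ones. We have not optimized $k$.

## 4 Spammers and Small Crowds

A single spammer creates a trap, however good the other workers are.

**Proposition 4.** If worker 1 is a spammer, then from a nonempty open set of starts EM converges to a point at which $r(X)$ is independent of $Y$.

*Proof.* Let $\theta^\circ$ have $\pi=m_1$, $(a_1,b_1)=(1,0)$ and $a_j=b_j=m_j$ for $j>1$. In the coordinates $(\pi,d)$, every point with $d_{-1}=0$ is fixed. Whenever $(a_1,b_1)=(1,0)$ we have $r=X_1$, and so $d'_{-1}=0$. Thus $\partial d'_{-1}/\partial d_{-1}$ vanishes at $\theta^\circ$.

Near $\theta^\circ$, each step therefore at least halves $\|d_{-1}\|$ and moves $(\pi,d_1)$ by $O(\|d_{-1}\|)$. Orbits starting close enough stay near $\theta^\circ$ and converge to a point with $d_{-1}=0$. There, $r$ depends only on $X_1$. ∎

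For three workers we can use the log-supermodularity of two-class mixtures, which is central in [14].

**Proposition 5.** If $K=3$ and there is no spammer, EM converges to $\theta^\star$ or its swap from almost every start.

*Proof.* By Theorem 1, it suffices to consider an oriented point with $d>0$. Expand $u-1$ in the eight products that take one factor from each pair $\phi_i=(x_i-b_i)/d_i$, $\psi_i=(a_i-x_i)/d_i$. The coefficients are the numbers $\mathbb E_v[u-1]$ with $v_i\in\{a_i,b_i\}$. Each such $v$ is within one coordinate of $a$ or $b$, so all coefficients are nonpositive by (2). A coefficient can be nonzero only for $\psi_i\phi_j\phi_l$ with $a_i=1$, or for $\phi_i\psi_j\psi_l$ with $b_i=0$.

In either case, $P_\theta$ times this product is a nonnegative multiple of $(-1)^{x_j+x_l}$, supported on a face where $P_\theta$ factorizes. Its inner product with $\log u$ is a nonnegative multiple of the log odds ratio of $P_{\theta^\star}$ on that face, which is nonnegative. Therefore $\sum_x(P_{\theta^\star}-P_\theta)\log u\le0$, forcing $P_\theta=P_{\theta^\star}$. The moments in the proof of Corollary 1 give $\theta=\theta^\star$. ∎

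## 5 Conclusion

For two classes and no spammers, randomly started population EM recovers the signs of the workers. It recovers all parameters once the signal passes a threshold independent of the size of the crowd. We have not proved exact recovery for $K\ge4$ below that threshold. Proposition 1 reduces this remaining case to excluding spurious oriented critical points. We also give no bound on the number of iterations before geometric convergence begins.

# Supplementary Material

## A Proof of Lemma 1

Fix $i$ with $d_i\ne0$. Flipping worker $i$ and relabeling $Y$ if necessary, assume $d_i>0$ and $d_i^\star\ge0$. We show that $d_i^\star>0$ and $\delta>0$.

Let $s=P_a(X_{-i})/(P_a(X_{-i})+P_b(X_{-i}))$, which is nonconstant by nontriviality. Let $p_x=\mathbb P(\hat Y=1\mid X_i=x)$, so that $p_1>p_0$. Put $D_x(s)=p_xs+(1-p_x)(1-s)$, which is positive because $P_\theta>0$. Then $r(x,X_{-i})=p_xs/D_x$, and (2) reads
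$$\mathbb E[s/D_x\mid X_i=x]\le1,\qquad\mathbb E[(1-s)/D_x\mid X_i=x]\le1.\tag{6}$$
The average of the left sides with weights $p_x$ and $1-p_x$ is one. So the first inequality is tight for $x=1$, and the second is tight for $x=0$.

Draw $s$ given $X_i=0$ and, independently, $s'$ given $X_i=1$. Since $s-s'=s(1-s')-(1-s)s'$, we get $\mathbb EG(s,s')\le0$ for
$$G(s,s')=\frac{s-s'}{D_0(s)D_1(s')}.$$
Direct expansion gives
$$G(s,s')+G(s',s)=\frac{(p_1-p_0)(s-s')^2}{D_0(s)D_1(s)D_0(s')D_1(s')}.\tag{7}$$

Let $T_{yy'}$ be the mean of $G$ when $s$ and $s'$ are drawn independently given $Y=y$ and $Y=y'$. By (7), the numbers $T_{00}$, $T_{11}$ and $T_{01}+T_{10}$ are positive. Conditional independence gives $\mathbb EG=\sum\lambda_{yy'}T_{yy'}$, where $\lambda_{yy'}=\mathbb P(Y=y\mid X_i=0)\,\mathbb P(Y=y'\mid X_i=1)$. Hence
$$\lambda_{10}(T_{01}+T_{10})+(\lambda_{01}-\lambda_{10})T_{01}<0,\qquad\lambda_{01}-\lambda_{10}=\frac{\pi^\star(1-\pi^\star)d_i^\star}{m_i(1-m_i)}.\tag{8}$$
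Thus $d_i^\star>0$ and $T_{01}<0$.

Let $\rho_y(x)=\mathbb E^y[s/D_x]/\mathbb E^y[(1-s)/D_x]$. The sign of $T_{yy'}$ is that of $\rho_y(0)-\rho_{y'}(1)$, so
$$\rho_0(1)<\rho_0(0)<\rho_1(1)<\rho_1(0).$$
Put $f_y(x)=\mathbb E^yr(x,X_{-i})=p_x\rho_y(x)/(p_x\rho_y(x)+1-p_x)$. Then $f_1(x)\ge f_0(x)$, strictly if $0<p_x<1$. Also $f_0(1)\ge f_0(0)$, strictly if $(p_0,p_1)=(0,1)$. Therefore
$$h_1-h_0=\sum_xP_{a_i^\star}(x)\big(f_1(x)-f_0(x)\big)+d_i^\star\big(f_0(1)-f_0(0)\big)>0,\tag{9}$$
and $\delta>0$ by (3).

Finally, if $d_j=0$ then $e_j=0$, and (4) gives $\delta d_j^\star=0$. ∎

## B Proof of Proposition 1

In this appendix only, constants may depend on $\theta^\star$ and $\theta_0$. We first recall the criterion of [10] in local form.

**Lemma 2.** Let $f$ be analytic near an accumulation point $\bar z$ of $(z_t)$, and let $f(z_t)$ be eventually nondecreasing. Suppose that for large $t$ with $z_t$ near $\bar z$,
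$$f(z_{t+1})-f(z_t)\ge c\|z_{t+1}-z_t\|^2,\qquad\|\nabla f(z_t)\|\le C\|z_{t+1}-z_t\|.$$
Then $z_t\to\bar z$.

*Proof.* Let $g_t=f(\bar z)-f(z_t)$, which decreases to zero. Near $\bar z$, the Łojasiewicz inequality gives $\|\nabla f(z_t)\|\ge cg_t^\beta$ for some $\beta\in(0,1)$. Hence $\|z_{t+1}-z_t\|\le C(g_t^{1-\beta}-g_{t+1}^{1-\beta})$, and the sum telescopes. ∎

**Step 1: both classes survive.** Let $\mathrm{kl}$ be the Bernoulli relative entropy. The EM ascent inequality is
$$\ell(\theta')-\ell(\theta)\ge\mathrm{kl}(\pi',\pi)+\pi'\sum_i\mathrm{kl}(a_i',a_i)+(1-\pi')\sum_i\mathrm{kl}(b_i',b_i).$$
In particular, $u$ is bounded above and away from zero along the orbit. One step therefore changes each parameter, and one minus it, by a bounded factor.

Use the coordinates $z=\arcsin\sqrt\theta$, in which $\ell$ is analytic up to the boundary. For the coordinate $z_i$ of $a_i$,
$$\mathrm{kl}(a_i',a_i)\ge c|z_i'-z_i|^2,\qquad\Big|\frac{\partial\ell}{\partial z_i}\Big|=\frac{2\pi'|a_i'-a_i|}{\sqrt{a_i(1-a_i)}}\le C|z_i'-z_i|.$$
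The same bounds hold for $b_i$ and $\pi$. If some accumulation point has $0<\pi<1$, Lemma 2 shows that the orbit converges to it, so it is critical.

This limit cannot have exactly one nonzero $d_i$. In that case $r$ would be a nonconstant function of $X_i$, so $\delta\neq0$, and (4) would give $d_j=\delta d_j^\star\ne0$ for $j\ne i$. Hence the limit is nontrivial or has $a=b=m$.

**Step 2: one class vanishes.** Otherwise $\pi_t\to0$ or $\pi_t\to1$, and by swapping we assume the former. Then $b_t=m+O(\pi_t)$ and $u_t=(1+O(\pi_t))P_{\theta^\star}/P_m$. Define
$$H(a)=\mathbb E_a[P_{\theta^\star}/P_m]=\pi^\star\prod_j\alpha_j+(1-\pi^\star)\prod_j\beta_j,$$
where $\alpha_j=1+(1-\pi^\star)\xi_j$, $\beta_j=1-\pi^\star\xi_j$ and $\xi_j=d_j^\star(a_j-m_j)/(m_j(1-m_j))$. All $\alpha_j$ and $\beta_j$ are positive.

For fixed $u$, Jensen's inequality gives $\log(\mathbb E_{a'}u/\mathbb E_au)\ge\sum_i\mathrm{kl}(a_i',a_i)$. Also,
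$$a_i'-a_i=a_i(1-a_i)\big(\partial_i\log H(a)+O(\pi)\big).\tag{10}$$
With $z=\arcsin\sqrt a$, it follows that
$$\log\frac{H(a_{t+1})}{H(a_t)}\ge c\|z_{t+1}-z_t\|^2-C\pi_t,\qquad\|\nabla_z\log H(a_t)\|\le C(\|z_{t+1}-z_t\|+\pi_t).\tag{11}$$

As an analytic function of $z$ on a compact set, $H$ has finitely many critical values. By (11), $H(a_t)$ eventually cannot cross downward any fixed closed interval free of them. So $H(a_t)$ has a limit $H_\infty$. Then (11) shows that the steps tend to zero, and that the accumulation points form a connected set on which $\nabla_zH=0$. Since $\pi_{t+1}/\pi_t\to H_\infty$, we have $H_\infty\le1$.

If $H_\infty<1$, then $\pi_t$ decays geometrically. By (11), Lemma 2 applies to $\log H-C'\pi$ in the coordinates $(z,\sqrt\pi)$, for large $C'$. Hence $a_t$ converges.

If $H_\infty=1$, consider an accumulation point with $0<a_i<1$ for some $i$. There $\partial_iH=0$, which means $\prod_{j\ne i}\alpha_j=\prod_{j\ne i}\beta_j$. So
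$$1=H=\prod_{j\ne i}\alpha_j^{\pi^\star}\beta_j^{1-\pi^\star}.$$
The weighted AM–GM inequality forces $a_j=m_j$ for all $j\ne i$. Repeating with another index gives $a=m$. Every accumulation point is thus $m$ or a vertex, and by connectedness $a_t$ converges.

We now identify the limit $a$. Let $L_j=\log(\alpha_j/\beta_j)$ and $\Gamma=\sum_jL_j$. The sign of $\partial_iH$ is that of $d_i^\star(\Gamma-L_i)$.

- If $0<a_i<1$, then $L_i=\Gamma$.
- If $a_i\in\{0,1\}$, then $L_i\ne0$. By (10), convergence to this endpoint requires $L_i(\Gamma-L_i)\ge0$, so $L_i\Gamma>0$.

Suppose some coordinate is an endpoint. Then all $L_j$ have the same strict sign. So $H$ is the mean of a product of at least two positive, mean-one, similarly ordered, nonconstant functions of $Y$. This gives $H>1$, a contradiction. Hence $L_i=\Gamma$ for all $i$, so $\Gamma=0$ and $a=m$.

**Step 3: the limit $d=0$ is exceptional.** Near $d=0$ we have $P_\theta=P_m+O(\|d\|^2)$. Uniformly in $\pi\in[0,1]$, (1) gives
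$$\pi'=\pi+O(\|d\|^2),\qquad d'=\mathrm{Cov}(X)\,\mathrm{diag}\big(m_i(1-m_i)\big)^{-1}d+O(\|d\|^2).$$
This matrix is similar to the correlation matrix of $X$. It is invertible and has an eigenvalue greater than one.

By the center-stable manifold theorem [15, Theorem III.7], each point $(\pi,0)$ has a neighborhood such that the points whose orbits never leave it lie in a $C^1$ manifold of lower dimension. Finitely many such neighborhoods cover the segment $d=0$. So every orbit converging to a point of this segment eventually enters a fixed null set.

On the connected interior of its domain, $M$ is analytic and has rank $K+1$ at some point, hence almost everywhere. This holds both for the first step and in the coordinates $(\pi,d)$. Preimages of null sets are therefore null, and a countable union finishes the proof. ∎

## C Proof of Proposition 2

Throughout, $\theta$ is oriented and $\Lambda\ge2$. We need four lemmas. The first two allow infinite weights.

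**Lemma 3.** $\delta\ge c\kappa\min(1,\delta\Lambda)$.

*Proof.* By reflection, assume $B:=\mathbb E^0[r(1-r)]\ge\mathbb E[r(1-r)]$. By (3), it suffices to show $h_1-h_0\ge cB\min(1,\delta\Lambda)$. Raising answers of total weight $z$ from 0 to 1 increases $r$ by at least $(1-e^{-z})\,r(1-r)$, evaluated at either endpoint. Let $I=\{i:w_i\le1\}$.

First suppose $\sum_{i\in I}(d_i^\star)^2\ge\Lambda/2$. Draw $X\sim P_{b^\star}$ and raise each zero independently with probability $d_i^\star/(1-b_i^\star)$. The result has law $P_{a^\star}$. Since $1-e^{-w_i}\ge w_i/2$ on $I$,
$$h_1-h_0\ge\mathbb E^0\big[r(1-r)(1-e^{-U})\big],\qquad U=\tfrac12\sum_{i\in I}w_id_i^\star(1-X_i).$$
By (5), the maximum $\bar U$ of $U$ is at least $\delta\Lambda$. By concavity, $1-e^{-U}\ge(U/\bar U)(1-e^{-\bar U})$. Changing one answer in $I$ changes $r(1-r)$ by a factor of at most $e$, so $\mathbb E^0[r(1-r)(1-X_i)]\ge\epsilon B/e$ for $i\in I$. The claim follows.

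Otherwise, choose $0\le g\le d^\star$ supported outside $I$ with $\sum_ig_i=\epsilon/2$. On the segment from $b^\star$ to $b^\star+g$ we have $P_v\ge P_{b^\star}/2$. For $i\notin I$, this gives $\partial_{v_i}\mathbb E_vr\ge(1-1/e)B/2$ there. By monotonicity, $h_1\ge\mathbb E_{b^\star+g}r\ge h_0+cB$. ∎

**Lemma 4.** For all $i$ and $x$, $\ \mathbb E_a[1-r(x,X_{-i})]\le\epsilon^{-1}e^{-\delta^2(\Lambda-1)/3}$.

*Proof.* Use the notation of Appendix A, with all product laws taken on $X_{-i}$. Let $\nu=b^\star+\gamma_1d^\star$. By (4), $\nu\le a$, $\nu\le a^\star$ and $\nu-b\ge\delta d^\star$. Put $V=P_\nu/((P_a+P_b)D_x)$.

The function $s/D_x$ is nondecreasing in $X_{-i}$, and $\mathbb P(Y=1\mid X_i=x)\ge\epsilon^2$. So (6) gives
$$\mathbb E_aV=\mathbb E_\nu[s/D_x]\le\mathbb E^1[s/D_x]\le\epsilon^{-2}.$$
Also $1-r(x,X_{-i})\le\min(1,VP_b/P_\nu)\le(VP_b/P_\nu)^{1/3}$. By Hölder's inequality,
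$$\mathbb E_a[1-r(x,X_{-i})]\le\epsilon^{-2/3}\big(\mathbb E_a\sqrt{P_b/P_\nu}\big)^{2/3}.$$
As $P_b/P_\nu$ is nonincreasing and $a\ge\nu$, the last expectation is at most
$$\sum\sqrt{P_bP_\nu}\le\prod_{j\ne i}\sqrt{1-(\nu_j-b_j)^2}\le e^{-\delta^2(\Lambda-1)/2}.\qquad∎$$

**Lemma 5.** Let the weights be finite, and let $J\propto\sigma(S+z)P_v$ for some real $z$ and interior $v$. Then
$$\mathrm{Var}_JS\le\sum_iw_i^2\,\mathrm{Var}_JX_i\le\|w\|^2/4.$$

*Proof.* Let $R=S+z-w_iX_i$. Under $J$, the likelihood ratio of $R$ given $X_i=1$ to $R$ given $X_i=0$ is proportional to $\sigma(R+w_i)/\sigma(R)$, which is nonincreasing. Hence $\mathrm{Cov}_J(X_i,R)\le0$, and so $\mathrm{Cov}_J(w_iX_i,S)\le w_i^2\mathrm{Var}_JX_i$. Sum over $i$. ∎

**Lemma 6.** Let the weights be finite and $\pi<\epsilon/2$. Then $\mathbb E_a[1-r(x,X_{-i})]\ge e^{-C}$ for some $i$ and $x$.

*Proof.* We have $h_0\le h_1<1/2$ and $b_i\ge\epsilon/2$. Hence
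$$1-a_i\le(2/\epsilon)e^{-w_i},\qquad w_i(1-a_i)\le1/\epsilon.\tag{12}$$
Let $\mu$ and $v^2$ be the mean and variance of $S$ under $P_a$, and let $W=\max_iw_i$.

*Step 1: $\mu\le C_1(v+1)$.* Let $J_y$ be the law of $X$ given $\hat Y=1$ and $Y=y$, and let $q_y=\mathbb P(Y=y\mid\hat Y=1)$. Let $v_y^2=\sum_iw_i^2\mathrm{Var}_{J_y}X_i$, and let $\tau_y$ be a median of $S$ under $J_y$. The mixture $\sum_yq_yJ_y$ has mean $a$, so $\sum_yq_yv_y\le v$ by concavity. A mean is within one standard deviation of any median, so Lemma 5 gives
$$\mu\le v+\sum_yq_y\tau_y.$$
For every $i$,
$$J_y(X_i=0)\ge\epsilon\,\mathbb E^y\sigma(S-w_i)/h_y\ge\tfrac\epsilon2\,\sigma(\tau_y-w_i).\tag{13}$$

If $\tau_y\le W$, apply (13) with $w_i=W$. Since $q_yJ_y(X_i=0)\le1-a_i$, (12) gives $q_y\tau_y\le q_ye^{\tau_y}\le8/\epsilon^2$.

If $\tau_y>W$, then (13) gives $J_y(X_i=0)\ge\epsilon/4$ for all $i$, and monotonicity gives $J_y(X_i=1)\ge\epsilon$. Thus $\|w\|\le Cv_y$. As $h_y<1/2$, we can choose $z>0$ with $\mathbb E^y\sigma(S+z)=2h_y$. The corresponding law in Lemma 5 is $(J_y+J')/2$, where $J'$ is a probability measure with $J'\le e^{-S}J_y$. This law puts mass at least $1/4$ on each of $\{S\le1\}$ and $\{S\ge\tau_y\}$. Its variance is at most $\|w\|^2/4$, so $\tau_y\le1+2\|w\|\le1+Cv_y$. This proves Step 1.

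*Step 2.* Let $C_2=(C_1+2)/\epsilon$, and choose a constant $L\ge\max(1,4C_1)$ with $L^2\ge8(1+2C_2L)$. There are three cases.

If $W\ge C_2(v+1)$, set the answer of weight $W$ to zero. The mean of $S$ becomes at most $\mu-\epsilon W\le-2(v+1)$. By Chebyshev's inequality, $S\le0$ with probability at least $3/4$.

If $v\le L/\epsilon$, then $P_a(S\le C)\ge3/4$.

Otherwise $v>L/\epsilon$ and $W<2C_2v$. Put $\tilde a_i=a_i-(L/v)w_ia_i(1-a_i)$, which is positive by (12). Under $P_{\tilde a}$, the mean of $S$ is $\mu-Lv\le-Lv/2$, and its variance is at most $v^2(1+2C_2L)$. So $P_{\tilde a}(S\le0)\ge1/2$. Since $\mathbb E_a(P_{\tilde a}/P_a)^2\le e^{L^2}$, Cauchy–Schwarz gives $P_a(S\le0)\ge e^{-L^2}/4$.

Each case gives the claim, because $\mathbb E_a[1-r]$ is an average over $x$ of $\mathbb E_a[1-r(x,X_{-i})]$. ∎

*Proof of Proposition 2.* Suppose $\kappa>\kappa_0$ and $\Lambda$ is large. Since $\delta>0$, Lemma 3 rules out $\delta\Lambda<1$ and gives $\delta\ge c\kappa_0$.

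If $a_i=1$, then $r(0,X_{-i})=0$, contrary to Lemma 4. By reflection, $b_i>0$ as well, so all weights are finite. Lemmas 4 and 6 and their reflections now give $\epsilon/2\le\pi\le1-\epsilon/2$.

We use the Kolmogorov–Rogozin inequality [16, Chapter 2]. Let $\zeta_i$ be independent, and suppose $\zeta_i$ gives mass at most $1-\epsilon$ to every closed interval of length $l_i\le1$. Then $\sum_i\zeta_i$ gives mass at most $A(\epsilon\sum_il_i^2)^{-1/2}$ to every unit interval, where $A$ is absolute.

Apply this given $Y$ to the nonzero terms $w_iX_i$, with $l_i=\min(w_i,1)/2\ge\delta d_i^\star/2$. Since $r(1-r)\le e^{-|S|}$, we obtain $\kappa\le C/(\delta\sqrt\Lambda)$. This contradicts $\kappa>\kappa_0$ for large $\Lambda$. ∎

## D Proof of Proposition 3

The constants $c$ and $C$ below do not depend on $\kappa_0$. We take $\kappa_0$ small and then $\Lambda$ large.

**Step 1: all workers but at most one have bounded weight.** By Markov's inequality, the event $\mathcal A=\{r\ge1-2\kappa_0\}$ has probability at least $1/2$ given $\hat Y=1$. So $\mathbb P(\mathcal A)\ge\pi/2$.

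Suppose $b_i>0$. On $\mathcal A$ we have $r(1,X_{-i})\ge1-2\kappa_0$, which implies
$$P_\theta(0,X_{-i})\le\pi P_a(X_{-i})\,(1-a_i+4\kappa_0/b_i).$$
Since $\mathbb P(X_i=0\mid X_{-i})\ge\epsilon$, (2) gives $\mathbb E[P_a(X_{-i})/P_\theta(0,X_{-i})]\le1/\epsilon$. Hence $1-a_i+4\kappa_0/b_i\ge\epsilon/2$.

So $1-a_i<\epsilon/4$ implies $b_i\le16\kappa_0/\epsilon$. By reflection, $b_i<\epsilon/4$ implies $1-a_i\le16\kappa_0/\epsilon$. Each worker is therefore of one of two types:

- *regular*, if $\min(1-a_i,b_i)\ge\epsilon/4$;
- *dominant*, if $\max(1-a_i,b_i)\le16\kappa_0/\epsilon$.

A dominant worker has $\mathbb P(X_i\ne\hat Y)\le16\kappa_0/\epsilon$. Any two workers disagree with probability at least $\epsilon$, so at most one is dominant.

For a regular worker, $w_i\le e^{w_i}-1=d_i/((1-a_i)b_i)\le Cd_i$, and
$$0\le r(1,X_{-i})-r(0,X_{-i})\le(e^{w_i}-1)\,r(1-r).\tag{14}$$
Taking expectations and using (4) and (5), we get
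$$e_i\le C\kappa_0\pi(1-\pi)d_i,\qquad\delta d_i^\star\le d_i\le2\delta d_i^\star,\qquad4d_i\le w_i\le Cd_i.\tag{15}$$

**Step 2: no worker is dominant.** Suppose worker $i$ is dominant, and use the notation of Appendix A. For both values of $y$,
$$f_y(0)\le1/40,\qquad1-f_y(1)\le1/40,$$
because each is at most $16\kappa_0/\epsilon^3$. Thus $p_1-p_0\ge1/2$. By (9) and (3), $\delta\ge\epsilon d_i^\star$.

Let $R=\operatorname{logit}s$ and
$$g=\mathbb E^1R-\mathbb E^0R=\sum_{j\ne i}w_jd_j^\star\ge4\delta(\Lambda-1).$$
Draw $X$ given $Y=0$ and, independently, $X'$ given $Y=1$. The difference $\Delta=R(X)-R(X')$ has mean $-g$. By (15), its variance is at most $C\delta g\le g^2/16$. So $\mathbb P(|\Delta|\ge g/2)\ge3/4$ and $\mathbb E|\Delta|\le2g$.

Let $\omega=(1-r(0,X_{-i}))\,r(1,X'_{-i})$, and define $\tilde\omega$ by exchanging $X$ and $X'$. Then $\mathbb E[1-\omega\tilde\omega]\le1/10$, so $\mathbb P(\omega\tilde\omega\ge1/2)\ge4/5$. With $N=(1-p_0)p_1$, the definition of $G$ and (7) give
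$$NG(s,s')=\omega(e^\Delta-1)\ge-|\Delta|,$$
$$N\big(G(s,s')+G(s',s)\big)=\frac{p_1-p_0}N\,\omega\tilde\omega\cdot4\sinh^2\frac\Delta2\ge\tfrac12\,\omega\tilde\omega\,\Delta^2.$$
Hence $NT_{01}\ge-2g$ and $N(T_{01}+T_{10})\ge g^2/32$.

In (8) we have $\lambda_{10}\ge\epsilon^4$ and $\lambda_{01}-\lambda_{10}\le d_i^\star/\epsilon$. It follows that $g\le Cd_i^\star\le C\delta$. This contradicts $g\ge4\delta(\Lambda-1)$, so (15) holds for every worker.

**Step 3: $\|w\|$ is large.** We have $\mathrm{Var}\,r=(1-\kappa)\pi(1-\pi)$. By (3), $\mathrm{Var}(h_Y)\le\delta\pi(1-\pi)$. By the Efron–Stein inequality and (14),
$$\mathbb E\,\mathrm{Var}(r\mid Y)\le C\kappa_0\|w\|^2\pi(1-\pi).$$
So $1-\kappa_0\le\delta+C\kappa_0\|w\|^2$. If $\delta\ge1/2$, then (5) gives $\|w\|^2\ge4\Lambda$. In either case,
$$\|w\|^2\ge c\min(\Lambda,1/\kappa_0).$$

**Step 4: the fitted labels are accurate.** By (4), (15) and Pinsker's inequality,
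$$\mathbb E^1S+C\kappa_0\|w\|^2\ge\mathbb E_aS=\operatorname{logit}\pi+\mathrm{KL}(P_a\|P_b)\ge\log\pi+c\|w\|^2.\tag{16}$$

To bound $\log\pi$, let $J$ be the law of $X$ given $Y=\hat Y=1$, and let $\nu$ be its mean. Then $0\le\nu_i-a_i^\star\le e_i/(\epsilon\pi)$, so $\mathrm{KL}(P_\nu\|P_{a^\star})\le C\kappa_0^2\|w\|^2$. Also $J(S<0)\le2\kappa_0/\epsilon<1/2$, so Lemma 5 gives $\mathbb E_\nu S=\mathbb E_JS\ge-\|w\|/2$.

Since $\mathrm{Var}_{P_\nu}S\le\|w\|^2/4$ and $\log r\ge\min(S,0)-1$, Jensen's inequality yields
$$\log\pi\ge\log\epsilon+\log h_1\ge\log\epsilon+\mathbb E_\nu\log r-\mathrm{KL}(P_\nu\|P_{a^\star})\ge\log\epsilon-1-\|w\|-C\kappa_0^2\|w\|^2.$$
With (16) and Step 3, this gives $\mathbb E^1S\ge c\|w\|^2$. By reflection, $\mathbb E^0S\le-c\|w\|^2$.

Hoeffding's inequality now gives $\mathbb E|r-Y|\le2e^{-c\|w\|^2}$. Hence $h_1-h_0\ge1/2$, so $\delta\ge\epsilon$ and $\|w\|^2\ge c\Lambda$. We conclude that
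$$\mathbb E|r-Y|\le2e^{-c\Lambda}.\tag{17}$$
The true posterior $r^\star=\sigma(S^\star)$ obeys the same bound, since $\mathbb E|r^\star-Y|\le\sum\sqrt{P_{a^\star}P_{b^\star}}\le e^{-\Lambda/2}$.

**Step 5: uniqueness.** Let $\eta^2=\mathbb E(r-r^\star)^2$. By Step 2 and (17), all entries of $\theta$ lie in $[\epsilon/4,1-\epsilon/4]$. By (15), $\|d\|\le2\sqrt\Lambda$. Conditioning on $Y$ shows that, for every vector $z$,
$$\|z\cdot(X-m)\|_{L^4}\le C\sqrt\Lambda\,\|z\|.\tag{18}$$

Both $\theta$ and $\theta^\star$ satisfy $\pi=\mathbb Er$ and $\pi(1-\pi)d=\mathbb E[r(X-m)]$. Therefore
$$|\pi-\pi^\star|\le\eta,\qquad\|a-a^\star\|+\|b-b^\star\|\le C\sqrt\Lambda\,\eta.$$
Write
$$S=\operatorname{logit}\pi+\mathrm{KL}(P_m\|P_b)-\mathrm{KL}(P_m\|P_a)+w\cdot(X-m).$$
On the segment between $\theta$ and $\theta^\star$, the two divergences have gradients of norm at most $C\sqrt\Lambda$. With (18), this gives $\|S-S^\star\|_{L^4}\le C\Lambda\eta$.

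By the mean value theorem,
$$|r-r^\star|\le|S-S^\star|\max(|r-Y|,|r^\star-Y|).$$
Cauchy–Schwarz and (17) then give $\eta^2\le C\Lambda^2e^{-c\Lambda}\eta^2$. For large $\Lambda$ this forces $\eta=0$, and hence $\theta=\theta^\star$. ∎
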